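\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{qstn}[thm]{Question}
\newtheorem{exmpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{abstract}
Displacement interpolants between strongly log-concave measures satisfy the Gaussian Poincar\'e and Talagrand inequalities, by recent answers to a question of Aishwarya and Rotem. We show that in every dimension $n\ge2$, for a Baire generic pair of strongly log-concave measures, no interior interpolant satisfies a logarithmic Sobolev inequality. For a generic pair of log-concave measures, no interior interpolant has a spectral gap. Both statements come from a Hamilton--Jacobi formula for the low temperature limit of optimal transport between log-concave measures on convex bodies.

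We then estimate the Poincar\'e constant of the interpolants from both sides. For $n\ge3$, its supremum at the midpoint between uniform measures on convex bodies with covariance at most the identity is of order exactly $n^2$, although it is bounded at the endpoints. Also for $n\ge3$, it stays bounded between restrictions of $e^{-|x|^p}\dd x$, $p\ge1$, to origin-symmetric convex bodies if and only if $p\ge2$.
\end{abstract}

\title[Loss of functional inequalities along optimal transport]{Loss of the logarithmic Sobolev inequality and of the spectral gap along optimal transport between log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\subsection{Functional inequalities along displacement interpolation}
For a probability measure $\mu$ on $\R^n$, let $\CP(\mu)$ and $\CLS(\mu)$ be the least constants in $[0,\infty]$ such that
\begin{equation}\label{eq:constants}
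\Var_\mu(f)\le \CP(\mu)\int|\nabla f|^2\dd\mu,\qquad
\Ent_\mu(f^2)\le 2\CLS(\mu)\int|\nabla f|^2\dd\mu
\end{equation}
for all test functions $f$. Both equal $1$ for the standard Gaussian measure $\gamma$. If $\mu$ is \emph{strongly log-concave}, meaning that $\frac{\mathrm d\mu}{\mathrm d\gamma}$ is log-concave, then $\mu$ is a $1$-Lipschitz image of $\gamma$ by Caffarelli's theorem (\cite{Caffarelli00}), so both constants are at most $1$. If $\mu$ is only log-concave, it still has a spectral gap, that is, $\CP(\mu)<\infty$ (\cite{KLS95, Bobkov99}). In fact the Kannan--Lov\'asz--Simonovits (KLS) conjecture,
\begin{equation}\label{eq:KLS}
\CP(\mu)\le C\,\Vert\Cov(\mu)\Vert_{\mathrm{op}},
\end{equation}
is now a theorem (see \cite{BKL26} and the references there).

Optimal transport joins two such measures $\mu_0,\mu_1$ by their \emph{displacement interpolation} $\{\mu_t\}_{t\in[0,1]}$. In dimension $n\ge2$ the interpolants need not be log-concave, as shown by Santambrogio and Wang (\cite{SantambrogioWang16}), so none of the above applies to them. Yet it is the inequalities satisfied by $\mu_t$ that enter when one differentiates entropy along the interpolation. Aishwarya and Rotem (\cite{AishwaryaRotem26}) used this to reduce an entropic form of the Gaussian Brunn--Minkowski inequality of Eskenazis and Moschidis (\cite{EskenazisMoschidis21}) to a question on interpolants: if $\mu_0,\mu_1$ are even and strongly log-concave, does $\mu_t$ satisfy the Poincar\'e inequality with constant $1$ on odd functions (\cite[Question 1.6]{AishwaryaRotem26})? The answer turned out to be positive, with no need for symmetry.

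\begin{thm}[Han--Zhu \cite{HanZhu26}, Gozlan--Malamut--Waldspurger \cite{GMW26}]\label{thm:known}
Let $\mu_0,\mu_1$ be strongly log-concave and $t\in[0,1]$. Then $\CP(\mu_t)\le1$. Moreover, Talagrand's inequality $W_2^2(\rho,\mu_t)\le2D(\rho\Vert\mu_t)$ holds for every probability measure $\rho$.
\end{thm}

Here $W_2$ is the Wasserstein distance and $D$ is relative entropy. The first assertion is from \cite{HanZhu26} (see also \cite{HanZhu26b}) and the second, which implies it, is from \cite{GMW26}.

The question had been settled in \cite{AishwaryaRotem26} on the line, for two Gaussian endpoints, and when one endpoint is $\gamma$. In each of these cases $\mu_t$ is a $1$-Lipschitz image of $\gamma$. The same is true for the non-optimal interpolation used by Aishwarya and Li (\cite{AishwaryaLi25}). One may therefore suspect that Theorem \ref{thm:known} is part of a general principle, by which interpolants keep the functional inequalities of log-concave measures even though they lose log-concavity.

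\begin{qstn}\label{q:main}
If $\mu_0,\mu_1$ are strongly log-concave, must $\mu_t$ satisfy a logarithmic Sobolev inequality? If they are log-concave, must $\mu_t$ satisfy a bound such as \eqref{eq:KLS}, or at least have a spectral gap?
\end{qstn}

For general endpoints the spectral gap can be lost: in \cite[Section 5]{GMW26} the interpolants of two measures on broken lines have disconnected support. Those endpoints are far from log-concave, and to our knowledge both parts of Question \ref{q:main} have been open.

\subsection{Generic loss of functional inequalities}
Our main result is that both answers are negative, and that the failure is typical. Let $\mathcal L$ be the set of even log-concave probability measures on $\R^n$, and let $\mathcal S\subseteq\mathcal L$ consist of the strongly log-concave ones. With the total variation distance these are complete metric spaces.

\begin{thm}\label{thm:generic}
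Let $n\ge2$.
\begin{enumerate}
\item For all $(\mu_0,\mu_1)$ in a dense $G_\delta$ subset of $\mathcal S\times\mathcal S$, we have $\CLS(\mu_t)=\infty$ for every $t\in(0,1)$.
\item For all $(\mu_0,\mu_1)$ in a dense $G_\delta$ subset of $\mathcal L\times\mathcal L$, we have $\CP(\mu_t)=\infty$ for every $t\in(0,1)$.
\end{enumerate}
The same holds if evenness is dropped from the definitions of $\mathcal L$ and $\mathcal S$.
\end{thm}

The interpolants in (1) are not Lipschitz images of any Gaussian measure, so Caffarelli's theorem does not extend to them with any constant. By Theorem \ref{thm:known} they satisfy Talagrand's inequality without satisfying a logarithmic Sobolev inequality. The first measure with this property was constructed by Cattiaux and Guillin (\cite{CattiauxGuillin06}).

The inequalities break down in the tails of $\mu_t$, where the optimal map can be computed to leading order. After rescaling, the tails are described by the following low temperature setting.

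\begin{itemize}
\item[(A)] For $i=0,1$, $K_i\subseteq\R^n$ is a convex body with $0\in\inte K_i$, and $V_i$ is a continuous convex function on $K_i$ that vanishes at $0$ and is positive elsewhere. For each $j$, $\mu_i^j$ is a probability measure on $K_i$ with density $e^{-\lambda_jV_i^j}$, where $\lambda_j\to\infty$ and $V_i^j\to V_i$ uniformly on $K_i$.
\end{itemize}
For $x\in K_0$ and $v\in\R^n$ put
\begin{equation}\label{eq:Phi}
\begin{split}
H_0(x,v)&=\max\{\ip yv:\ y\in K_1,\ V_1(y)\le V_0(x)\},\\
\Phi_0(x)&=\inf_c\int_0^1H_0(c(s),\dot c(s))\dd s,
\end{split}
\end{equation}
where $c$ runs over Lipschitz paths in $K_0$ from $0$ to $x$. Define $H_1$ and $\Phi_1$ by exchanging the indices $0$ and $1$.

\begin{thm}\label{thm:tails}
Assume \textup{(A)}, and let $\nabla\varphi_j$ be the optimal map from $\mu_0^j$ to $\mu_1^j$, with $\varphi_j$ convex and $\varphi_j(0)=0$. Then $\varphi_j\to\Phi_0$ uniformly on $K_0$. In particular $\Phi_0$ is convex. Moreover,
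\begin{equation}\label{eq:duality}
\Phi_1(y)=\max_{x\in K_0}\big(\ip xy-\Phi_0(x)\big)\qquad\text{for all }y\in K_1.
\end{equation}
\end{thm}

We apply this to a parallelogram and a thin rectangle in the plane, carrying the same radial potential. There turns out to be a region where the density of $\mu_t$ is very small while its logarithm varies slowly, and this is incompatible with \eqref{eq:constants}.

\subsection{Towards the best possible Poincar\'e inequality}
Theorem \ref{thm:generic} shows that some assumption beyond log-concavity is needed in Theorem \ref{thm:known}. It is enough for the endpoints to be bounded perturbations of uniformly log-concave measures. For a log-concave probability measure $\mathrm d\mu=e^{-V}\mathrm dx$, set
\begin{equation}\label{eq:Theta}
\Theta(\mu)=\inf\frac{1+B}{\kappa}\in[0,\infty].
\end{equation}
The infimum is over all $\kappa>0$ and $B\ge0$ for which there is a function $0\le b\le B$ making $V+b-\frac\kappa2|x|^2$ convex on the interior of the support of $\mu$. For instance, if $\mu$ is supported in a ball of radius $R$ centered at $x_0$, then $\Theta(\mu)\le R^2/2$: take $b=\frac\kappa2|x-x_0|^2$ and let $\kappa\to\infty$.

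\begin{thm}\label{thm:upper}
Let $\mu_0,\mu_1$ be log-concave probability measures on $\R^n$, $n\ge1$, with $\Theta(\mu_0),\Theta(\mu_1)<\infty$. Then for every $t\in[0,1]$,
\begin{equation}
\CP(\mu_t)\le8\Big((1-t)\sqrt{\Theta(\mu_0)}+t\sqrt{\Theta(\mu_1)}\Big)^2 .
\end{equation}
\end{thm}

In the other direction, from dimension three on, the Poincar\'e inequality of Theorem \ref{thm:known} improves by at most a constant factor on sets of small measure. This is so already for Gaussian measures restricted to symmetric convex bodies, the case that motivated \cite{AishwaryaRotem26}.

\begin{thm}\label{thm:small}
Let $n\ge3$, $t\in(0,1)$ and $\varepsilon>0$. There are congruent origin-symmetric parallelepipeds $K_0,K_1\subseteq\R^n$ and a test function $F$ such that the interpolant $\mu_t$ between $\gamma_{K_0}$ and $\gamma_{K_1}$ satisfies
\begin{equation}
0<\mu_t(F\ne0)\le\varepsilon,\qquad
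\int|\nabla F|^2\dd\mu_t\le\frac{500}{t^2(1-t)^2}\int F^2\dd\mu_t .
\end{equation}
\end{thm}

Hence no super-Poincar\'e inequality, and no isoperimetric inequality that is superlinear near zero, holds uniformly over these interpolants (Remark \ref{rem:super}).

\subsection{Convex bodies and homogeneous potentials}
Theorem \ref{thm:upper} and the construction behind Theorem \ref{thm:small} match in two natural settings. The first shows by how much \eqref{eq:KLS} fails between convex bodies.

\begin{cor}[Convex bodies]\label{cor:bodies}
Let $n\ge3$ and $t\in(0,1)$. As $\mu_0,\mu_1$ range over the uniform measures on convex bodies in $\R^n$ with $\Cov(\mu_i)\le I$,
\begin{equation}
c\,t^2(1-t)^2n^2\le\sup\CP(\mu_t)\le4(n+1)^2 .
\end{equation}
The lower bound already holds for congruent origin-symmetric bodies.
\end{cor}

The bodies in the lower bound are very thin in most directions, and we make no such claim for two isotropic bodies. The second setting is that of $p$-homogeneous potentials, studied in \cite{AishwaryaRotem26}, in the radial case.

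\begin{cor}[A threshold at the Gaussian exponent]\label{cor:p}
Let $n\ge3$, $p\ge1$, $t\in(0,1)$ and $\mathrm d\nu=e^{-|x|^p}\mathrm dx$. Let $\mu_t$ range over the interpolants between $\nu_{K_0}$ and $\nu_{K_1}$, where $K_0,K_1\subseteq\R^n$ are origin-symmetric convex bodies. Then $\sup\CP(\mu_t)\le8$ if $p\ge2$, and $\sup\CP(\mu_t)=\infty$ if $p<2$.
\end{cor}

The paper is arranged as follows. Section \ref{sec:overview} collects the background and explains the two mechanisms that we use. Section \ref{sec:tails} proves Theorem \ref{thm:tails}, and Section \ref{sec:generic} deduces Theorem \ref{thm:generic} from it. Section \ref{sec:poincare}, which does not depend on these two sections, contains the upper and lower bounds for the Poincar\'e constant. Theorem \ref{thm:small} and the two corollaries are derived in Section \ref{sec:app}.

\subsection*{Notation and conventions}
\begin{itemize}
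\item Log-concave measures are assumed to have densities. Convex bodies are compact with non-empty interior. The letters $c,C$, when used for constants, denote positive universal ones.
\item $\nu_K$ is the restriction of $\nu$ to $K$, normalized to have mass one.
\item A \emph{test function} is a smooth function that is bounded together with each of its derivatives. If $\mu$ has a density, \eqref{eq:constants} extends by mollification to bounded Lipschitz functions.
\item $\Ent_\mu(g)=\int g\log g\dd\mu-\int g\dd\mu\,\log\int g\dd\mu$.
\item A convex function on a convex body is extended by $+\infty$, and $\partial$ denotes the subdifferential of this extension.
\end{itemize}

\section{Optimal transport, small sets, and an outline of the method}\label{sec:overview}

Let $\mu_0,\mu_1$ have finite second moments. A coupling $(X,Y)$ of them is \emph{optimal} if it minimizes $\E|X-Y|^2$, or equivalently maximizes $\E\ip XY$. If $\mu_0$ has a density, Brenier's theorem says that the optimal coupling is unique and has the form $Y=\nabla\varphi(X)$ with $\varphi$ convex. The interpolant $\mu_t$ is the law of $(1-t)X+tY$. When both measures have densities, so does $\mu_t$, and the gradient of the Legendre transform of $\varphi$ is the optimal map in the reverse direction. See \cite[Chapters 2 and 5]{Villani03}.

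We use three further standard facts.
\begin{enumerate}
\item[(F1)] If $\mu_i^j\to\mu_i$ weakly for $i=0,1$, and all these measures have finite second moments, then optimal couplings of $\mu_0^j,\mu_1^j$ converge along a subsequence to an optimal coupling of $\mu_0,\mu_1$ (\cite[Theorems 5.10 and 5.20]{Villani09}).
\item[(F2)] Let finite convex functions $\varphi_j$ converge pointwise to a finite function $\varphi$ on an open convex set containing $x$. If $x_j\to x$ and $y_j\in\partial\varphi_j(x_j)$, then the distance from $y_j$ to $\partial\varphi(x)$ tends to $0$. Also, $\partial\varphi(x)$ is the convex hull of the limits of $\nabla\varphi$ along points of differentiability tending to $x$ (\cite[Theorems 24.5 and 25.6]{Rockafellar70}).
\item[(F3)] If the gradient of a convex function $\varphi$ pushes a density $f$ forward to a density $g$, then $f=g(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere on $\{f>0\}$, where $\nabla^2\varphi$ is the Alexandrov Hessian. For any convex $\varphi$ and Borel $G\ge0$, the integral of $G(\nabla\varphi)\det\nabla^2\varphi$ over the interior of the domain of $\varphi$ is at most $\int G\dd x$ (\cite[Section 4]{McCann97}).
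\end{enumerate}

\begin{lem}\label{lem:lsc}
Let $\mu_i^j\to\mu_i$ weakly for $i=0,1$, where all measures have densities and finite second moments, and let $t_j\to t$. Then $\CP(\mu_t)\le\liminf\CP(\mu^j_{t_j})$, and likewise for $\CLS$.
\end{lem}
\begin{proof}
By (F1) and uniqueness of the optimal coupling, $\mu^j_{t_j}\to\mu_t$ weakly. For a fixed test function, every integral in \eqref{eq:constants} is weakly continuous in the measure.
\end{proof}

All our lower bounds come from functions that live on sets of small measure.

\begin{lem}\label{lem:smallsets}
Let $\mu$ be a probability measure with a density and $F$ a bounded Lipschitz function. Suppose that $0<\mu(F\ne0)\le\varepsilon\le\frac12$ and $\int|\nabla F|^2\dd\mu\le A\int F^2\dd\mu$, where $A>0$. Then
\begin{equation}
\CP(\mu)\ge\frac1{2A},\qquad \CLS(\mu)\ge\frac{\log(1/\varepsilon)}{2A}.
\end{equation}
\end{lem}
\begin{proof}
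The Cauchy--Schwarz inequality on $\{F\ne0\}$ gives $\Var_\mu(F)\ge(1-\varepsilon)\int F^2\dd\mu$. Jensen's inequality on the same set gives $\Ent_\mu(F^2)\ge\log(1/\varepsilon)\int F^2\dd\mu$.
\end{proof}

Here is an informal account of how such functions arise. Under (A), the equation in (F3) reads
\begin{equation}
V_1^j(\nabla\varphi_j)=V_0^j+\lambda_j^{-1}\log\det\nabla^2\varphi_j ,
\end{equation}
whose formal limit is the Hamilton--Jacobi equation $V_1(\nabla\varphi)=V_0$. The interpolant then looks like $e^{-\lambda_jU}$, where $U\big((1-t)x+t\nabla\varphi(x)\big)=V_0(x)$. At low temperature the logarithmic Sobolev constant of such a measure is governed by the ratio $U/|\nabla U|^2$; for smooth potentials this is a theorem of Chewi and Stromme (\cite{ChewiStromme24}). So we look for a point at which the optimal map greatly stretches a direction close to that of $\nabla V_0$. The boundaries of $K_0$ and $K_1$ can be made to force such a stretching.

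The second mechanism needs a third dimension but no tails. Place two planar measures on nearly perpendicular planes in $\R^3$ that meet along an axis. Optimal transport first matches the coordinates along this axis, and then matches the fibers, as in the Knothe limit of Carlier, Galichon and Santambrogio (\cite{CGS10}). The interpolant records the positions in the two fibers as two different coordinates. If the fibers agree except on a rare event, then that event is spread over a region as large as the fibers, however small its probability is.

\section{Optimal transport at low temperature}\label{sec:tails}

Throughout this section we assume (A). Since $\nabla\varphi_j\in K_1$ almost everywhere on $K_0$, we may regard the $\varphi_j$ as equi-Lipschitz convex functions on $K_0$. Let
\begin{equation}
\psi_j(y)=\max_{x\in K_0}\big(\ip xy-\varphi_j(x)\big),
\end{equation}
so that $\nabla\psi_j$ is the optimal map from $\mu_1^j$ to $\mu_0^j$. Fix a subsequence along which $\varphi_j$ converges uniformly on $K_0$, and call the limit $\varphi$. Then $\psi_j$ converges uniformly to the Legendre transform $\psi$ of $\varphi$. We identify $\varphi$ in three steps, the first of which is conservation of mass.

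\begin{lem}\label{lem:levels}
If $x\in\inte K_0$ and $y\in\partial\varphi(x)$, then $y\in K_1$ and $V_1(y)\le V_0(x)$. If $y\in\inte K_1$ and $x\in\partial\psi(y)$, then $x\in K_0$ and $V_0(x)\le V_1(y)$.
\end{lem}
\begin{proof}
Suppose first that $\varphi$ is differentiable at $x$, and let $G$ be an open neighborhood of $y=\nabla\varphi(x)$. By (F2) there is a ball $A\subseteq K_0$ centered at $x$ such that $\partial\varphi_j(A)\subseteq G$ for large $j$. Thus $\mu_0^j(A)\le\mu_1^j(G)$, and in particular $G$ meets $K_1$. By (A),
\begin{equation}
\liminf_j\frac{\log\mu_0^j(A)}{\lambda_j}\ge-V_0(x),\qquad
\limsup_j\frac{\log\mu_1^j(G)}{\lambda_j}\le-\inf_{G\cap K_1}V_1 .
\end{equation}
Shrinking $G$ gives $y\in K_1$ and $V_1(y)\le V_0(x)$. For general $x$, use the second part of (F2), the continuity of $V_0$ and $V_1$, and the convexity of the sublevel sets of $V_1$. The same argument applied to $\psi_j$ proves the second assertion.
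\end{proof}

\begin{lem}\label{lem:below}
We have $\varphi\le\Phi_0$ on $K_0$.
\end{lem}
\begin{proof}
Let $c$ be a Lipschitz path in $K_0$ from $0$ to $x$, and let $\alpha\in(0,1)$, so that $\alpha c$ lies in $\inte K_0$. At almost every $s$, the derivative of the Lipschitz function $\varphi(\alpha c(s))$ equals $\alpha\ip y{\dot c(s)}$ for any $y\in\partial\varphi(\alpha c(s))$. By Lemma \ref{lem:levels}, $V_1(y)\le V_0(\alpha c(s))\le V_0(c(s))$. Hence $\varphi(\alpha x)\le\alpha\int_0^1H_0(c,\dot c)\dd s$, and we let $\alpha\to1$.
\end{proof}

Formula \eqref{eq:Phi} is the classical expression for the largest subsolution of a convex Hamilton--Jacobi equation (\cite{Lions82}). For the opposite inequality we rescale this subsolution to make it strict, as in Ishii's comparison argument (\cite{Ishii87}). The second half of Lemma \ref{lem:levels} plays the role of the supersolution property, up to and including the boundary.

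\begin{lem}\label{lem:above}
We have $\Phi_0\le\varphi$ on $K_0$.
\end{lem}
\begin{proof}
The function $H_0$ is upper semicontinuous, and $0\le H_0(x,v)\le|v|\max_{K_1}|y|$. Appending a segment to a path shows that $\Phi_0$ is Lipschitz, and that $\ip{\nabla\Phi_0(x)}v\le H_0(x,v)$ for all $v$ at each interior point of differentiability. Since $H_0(x,\cdot)$ is the support function of a compact convex set, this means that
\begin{equation}\label{eq:subsol}
\nabla\Phi_0(x)\in K_1\quad\text{and}\quad V_1(\nabla\Phi_0(x))\le V_0(x)\qquad\text{for a.e. }x\in K_0 .
\end{equation}

Fix $\alpha\in(0,1)$ and a smooth probability density $\eta$ supported in the unit ball. For small $\delta>0$, the function $u(x)=\int\Phi_0(\alpha x+\delta v)\eta(v)\dd v$ is defined and smooth near $K_0$. Let $\omega$ be the modulus of continuity of $V_0$. From \eqref{eq:subsol}, convexity, and $V_i(0)=0$, we get
\begin{equation}\label{eq:strict}
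\nabla u(x)\in\alpha K_1\subseteq\inte K_1,\qquad V_1(\nabla u(x))\le\alpha V_0(x)+\omega(\delta)\qquad(x\in K_0).
\end{equation}
Let $x_\delta$ be a maximum point of $u-\varphi$ on $K_0$. Comparing one-sided derivatives along segments starting at $x_\delta$, and using the convexity of $\varphi$, we find that $\nabla u(x_\delta)\in\partial\varphi(x_\delta)$. Equivalently, $x_\delta\in\partial\psi(\nabla u(x_\delta))$. Lemma \ref{lem:levels} and \eqref{eq:strict} now give
\begin{equation}
V_0(x_\delta)\le V_1(\nabla u(x_\delta))\le\alpha V_0(x_\delta)+\omega(\delta).
\end{equation}
So $x_\delta\to0$ as $\delta\to0$, and $\max_{K_0}(u-\varphi)\to\Phi_0(0)-\varphi(0)=0$. Thus $\Phi_0(\alpha x)\le\varphi(x)$ on $K_0$, and we let $\alpha\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
By Lemmas \ref{lem:below} and \ref{lem:above} every subsequential limit of $\varphi_j$ is $\Phi_0$, so the whole sequence converges by the Arzel\`a--Ascoli theorem. Applied to the reverse transport, this gives $\psi_j-\psi_j(0)\to\Phi_1$ on $K_1$. As $\psi_j(0)\to-\min\Phi_0=0$, we obtain \eqref{eq:duality}.
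\end{proof}

The duality \eqref{eq:duality} lets us find the limiting map without solving the minimization problem in \eqref{eq:Phi}.

\begin{cor}\label{cor:paths}
Let $x:[0,1]\to K_0$ and $y:[0,1]\to K_1$ be Lipschitz paths starting at $0$, such that almost everywhere
\begin{equation}\label{eq:char}
H_0(x,\dot x)\le\ip y{\dot x}\qquad\text{and}\qquad H_1(y,\dot y)\le\ip x{\dot y}.
\end{equation}
Then $y(1)\in\partial\Phi_0(x(1))$.
\end{cor}
\begin{proof}
Adding the two inequalities and integrating gives $\Phi_0(x(1))+\Phi_1(y(1))\le\ip{x(1)}{y(1)}$. Hence $x(1)$ attains the maximum in \eqref{eq:duality} for $y=y(1)$.
\end{proof}

\section{Generic loss of the logarithmic Sobolev and Poincar\'e inequalities}\label{sec:generic}

We first turn a small slope in the limit into a function as in Lemma \ref{lem:smallsets}. No information on the Jacobians of the optimal maps is needed.

\begin{lem}\label{lem:slope}
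Assume \textup{(A)}, let $t_j\to t\in(0,1)$, and let $\rho_j$ be the interpolant between $\mu_0^j$ and $\mu_1^j$ at time $t_j$. Suppose that $\Phi_0$ is $C^1$ near a point $x_*\in\inte K_0\setminus\{0\}$, and put $S(x)=(1-t)x+t\nabla\Phi_0(x)$. Suppose that for some $\sigma>0$ and all $x$ near $x_*$,
\begin{equation}\label{eq:slope}
V_0(x)\ge V_0(x_*)-\sigma|S(x)-S(x_*)|.
\end{equation}
Then for large $j$ there is a bounded Lipschitz function $F_j$ with
\begin{equation}
0<\rho_j(F_j\ne0)\le e^{-\lambda_jV_0(x_*)/2},\qquad
\int|\nabla F_j|^2\dd\rho_j\le2\sigma^2\lambda_j^2\int F_j^2\dd\rho_j .
\end{equation}
\end{lem}
\begin{proof}
Write $z_*=S(x_*)$, $v_*=V_0(x_*)>0$, and $S_j(x)=(1-t_j)x+t_j\nabla\varphi_j(x)$, where $\nabla\varphi_j$ stands for any selection of $\partial\varphi_j$. Choose a closed ball $A\subseteq\inte K_0$ of radius $a$ about $x_*$ such that both hypotheses hold near $A$. By Theorem \ref{thm:tails} and (F2), $S_j\to S$ uniformly on $A$. Fix $r>0$ with $r<(1-t)a/2$ and $\sigma r<v_*/4$, and let $B_r$ be the open ball of radius $r$ about $z_*$.

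Monotonicity of $\partial\varphi_j$ gives $|S_j(x)-S_j(x_*)|\ge(1-t_j)|x-x_*|$. Hence $S_j^{-1}(B_r)\subseteq A$ for large $j$, and by \eqref{eq:slope} we have $V_0\ge v_*-\sigma r-o(1)$ on $S_j^{-1}(B_r)$. On the other hand, $S_j^{-1}(B_{r/4})$ contains a fixed neighborhood of $x_*$ for large $j$. Since $\rho_j$ is the image of $\mu_0^j$ under $S_j$,
\begin{equation}\label{eq:balls}
\rho_j(B_r)\le e^{\lambda_j(\sigma r-v_*+o(1))},\qquad
\rho_j(B_{r/4})\ge e^{-\lambda_j(v_*+o(1))}.
\end{equation}

Let $F_j(z)=\big(e^{\lambda_j\sigma(r-|z-z_*|)}-1\big)_+$. It is non-zero exactly on $B_r$, which gives the first claim. By \eqref{eq:balls},
\begin{equation}
\int F_j^2\dd\rho_j\ge e^{\lambda_j(3\sigma r/2-v_*-o(1))},\qquad\text{so}\qquad
\rho_j(B_r)=o\Big(\int F_j^2\dd\rho_j\Big).
\end{equation}
The second claim follows because $|\nabla F_j|=\lambda_j\sigma(F_j+\mathbf 1_{B_r})$ almost everywhere.
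\end{proof}

We now come to the example. Write $x=(x',x'')\in\R^2\times\R^{n-2}$, and let $B''$ be the closed unit ball of $\R^{n-2}$; when $n=2$ this factor is absent. For $0<\beta\le\frac1{10}$ and $p\in\{1,2\}$, set
\begin{equation}\label{eq:example}
\begin{gathered}
K_0=\{x':\ |x_1|\le1,\ |x_2-\beta^2x_1|\le1-\beta^3\}\times B'',\\
K_1=[-\beta,\beta]\times[-2,2]\times B'',\qquad
N_p(x)=\tfrac1p\big(|x'|^p+|x''|^p\big).
\end{gathered}
\end{equation}
In the plane, the top side of $K_0$ and the right side of $K_1$ cross at $(\beta,1)$, and their outer normals make a slightly obtuse angle.

\begin{lem}\label{lem:example}
Let $K_0,K_1$ be as in \eqref{eq:example}, let $V_i=N_p$ on $K_i$, and let $t\in(0,1)$. Then $\Phi_0$ is $C^1$ near $x_*=(3\beta,1+\beta^3,0,\dots,0)\in\inte K_0$, we have $V_0(x_*)\ge\frac12$, and \eqref{eq:slope} holds with $\sigma=\frac{4\beta}{t(1-t)}$.
\end{lem}
\begin{proof}
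Assume first that $n=2$. The condition $V_1(y)\le V_0(x)$ then reads $|y|\le|x|$. For $a\in[\beta,4\beta]$ let
\begin{equation}
x^a=\big(a,\,1+\beta^2(a-\beta)\big),\qquad y^a=(\beta,h(a)),\qquad h(a)=\sqrt{|x^a|^2-\beta^2}.
\end{equation}
The point $x^a$ is on the top side of $K_0$, whose outer normal is $w=(-\beta^2,1)$. The point $y^a$ is on the right side of $K_1$, whose outer normal is $e_1$. We have $|x^a|=|y^a|$, $1\le h\le2$, and $h'(a)\ge a/h(a)\ge\beta/2$.

Consider pairs of paths $(x,y)$ made of three consecutive pieces. We check \eqref{eq:char} on each.

\emph{First piece.} Both points move together along the segment from $0$ to $x^\beta=y^\beta=(\beta,1)$. Here $H_0(x,\dot x)\le|x||\dot x|=\ip y{\dot x}$, and likewise for $H_1$.

\emph{Second piece.} We take $(x,y)=(x^a,y^a)$ with $a$ increasing from $\beta$. Over the set $\{y\in K_1:|y|\le|x^a|\}$, the point $y^a$ maximizes both $\ip\cdot{e_1}$ and $\ip\cdot{y^a}$. The velocity
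\begin{equation}
\dot x=(1,\beta^2)=\Big(1-\frac{\beta^3}{h(a)}\Big)e_1+\frac{\beta^2}{h(a)}\,y^a
\end{equation}
is a positive combination of these two vectors, so $H_0(x,\dot x)=\ip y{\dot x}$. In the same way, $x^a$ maximizes both $\ip\cdot w$ and $\ip\cdot{x^a}$ over $\{x\in K_0:|x|\le|y^a|\}$. The velocity $\dot y=h'(a)e_2$ is a positive multiple of $w+\frac{\beta^2}ax^a$, so $H_1(y,\dot y)=\ip x{\dot y}$.

\emph{Third piece.} The point $y$ stops at some $y^a$, and $x$ moves from $x^a$ in the direction $e_1$, with $x_1\le4\beta$. It stays in $K_0$. Condition \eqref{eq:char} holds because $y^a$ maximizes $\ip\cdot{e_1}$ over all of $K_1$, and $\dot y=0$.

These paths reach every point of the open triangle
\begin{equation}
\Omega=\{x:\ x_1<4\beta,\ 1<x_2<1+\beta^2(x_1-\beta)\}\subseteq\inte K_0,
\end{equation}
which contains $x_*$. By Corollary \ref{cor:paths}, the right-hand side of
\begin{equation}\label{eq:map}
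\nabla\Phi_0(x)=\Big(\beta,\ h\Big(\beta+\frac{x_2-1}{\beta^2}\Big)\Big),\qquad x\in\Omega,
\end{equation}
is a subgradient of $\Phi_0$ at $x$. It is continuous in $x$, so by (F2) the function $\Phi_0$ is $C^1$ on $\Omega$ and \eqref{eq:map} holds.

Let $x\in\Omega$ and $d=|S(x)-S(x_*)|$. The second coordinate in \eqref{eq:map} increases with $x_2$ at a rate of at least $1/(2\beta)$. Therefore
\begin{equation}
|x_1-3\beta|\le\frac d{1-t},\qquad |x_2-1-\beta^3|\le\frac{2\beta d}t .
\end{equation}
Since $|x_*|\ge1$, we have $V_0(x_*)\ge\frac12$, and the two coordinates of $\nabla V_0(x_*)=|x_*|^{p-2}x_*$ lie in $[0,3\beta]$ and $[0,2]$. By convexity,
\begin{equation}
V_0(x)\ge V_0(x_*)-\Big(\frac{3\beta}{1-t}+\frac{4\beta}t\Big)d\ge V_0(x_*)-\sigma d .
\end{equation}

Now let $n\ge3$. The function $\Phi_0$ depends only on the $K_i$ and $V_i$, so we may compute it by applying Theorem \ref{thm:tails} to densities proportional to $e^{-jN_p}$ on $K_i$. These are product measures with the same second factor. Hence $\Phi_0$ is the planar function of $x'$ plus $|x''|^2/2$, and $S(x)$ is the planar map applied to $x'$, followed by $x''$. Since $N_p(x)\ge N_p(x',0)$, the planar estimate implies \eqref{eq:slope}.
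\end{proof}

The example concerns only the tails, so it can be attached to measures that are arbitrary on a given bounded set.

\begin{prop}\label{prop:graft}
Let $n\ge2$, and let $K_0,K_1$ be as in \eqref{eq:example}. For $i=0,1$, let $\mathrm d\nu_i=e^{-U_i}\mathrm dx$ with $U_i:\R^n\to\R$ continuous. Let $R_j\to\infty$ and $t_j\to t\in(0,1)$, and let $\tilde\rho_j$ be the interpolant at time $t_j$ between $(\nu_0)_{R_jK_0}$ and $(\nu_1)_{R_jK_1}$.
\begin{enumerate}
\item If $U_i(x)=\frac12|x|^2+O(1+|x|)$ for $i=0,1$, then $\CLS(\tilde\rho_j)\ge\frac{t^2(1-t)^2}{256\beta^2}$ for large $j$.
\item If $U_i(x)=mN_1(x)+O(1)$ for $i=0,1$ and some $m>0$, then $\CP(\tilde\rho_j)\ge\frac{t^2(1-t)^2}{64m^2\beta^2}$ for large $j$.
\end{enumerate}
\end{prop}
\begin{proof}
Dilate both endpoints by $1/R_j$, an operation that commutes with displacement interpolation. The dilated measures satisfy (A), with $V_i=N_2$ and $\lambda_j=R_j^2$ in case (1), and with $V_i=N_1$ and $\lambda_j=mR_j$ in case (2). Indeed, the normalizing constants are $e^{o(\lambda_j)}$ because $\min V_i=0$.

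Take $F_j$ from Lemmas \ref{lem:slope} and \ref{lem:example}. For the measure $\tilde\rho_j$, the function $F_j(\cdot/R_j)$ satisfies the assumptions of Lemma \ref{lem:smallsets} with $\varepsilon=e^{-\lambda_j/4}$ and $A=2\sigma^2\lambda_j^2/R_j^2$. In case (1) we have $A=2\sigma^2\lambda_j$, so $\CLS(\tilde\rho_j)\ge1/(16\sigma^2)$. In case (2) we have $A=2\sigma^2m^2$, so $\CP(\tilde\rho_j)\ge1/(4\sigma^2m^2)$.
\end{proof}

\begin{exmpl}
Take $n=2$ and $\nu_0=\nu_1=\gamma$. Then Proposition \ref{prop:graft} shows that $\CLS(\mu_{1/2})$ can be arbitrarily large when $\mu_0$ and $\mu_1$ are the restrictions of $\gamma$ to a centered parallelogram and a centered rectangle.
\end{exmpl}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
An almost everywhere limit of log-concave functions agrees almost everywhere with a log-concave function. So $\mathcal L$ and $\mathcal S$ are closed subsets of $L^1(\R^n)$, and Baire's theorem applies to their squares.

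We start with (2). For an integer $k\ge2$, let $\mathcal G_k$ be the set of pairs in $\mathcal L\times\mathcal L$ such that $\CP(\mu_t)>k$ for all $t\in[\frac1k,1-\frac1k]$. Its complement is closed, by Lemma \ref{lem:lsc} and the compactness of this interval. It suffices to show that $\mathcal G_k$ is dense, since $\bigcap_k\mathcal G_k$ is then the required set.

Let a pair of densities $e^{-W_0},e^{-W_1}$ be given, with $W_i$ convex and lower semicontinuous. After restricting to a large centered ball, we may assume that both have bounded support. For $m\ge1$ let
\begin{equation}\label{eq:envelope}
W_{i,m}(x)=\inf_y\big(W_i(y)+mN_1(x-y)\big).
\end{equation}
As $N_1$ is a norm, these functions are finite, convex and even, satisfy $W_{i,m}=mN_1+O(1)$, and increase to $W_i$ as $m\to\infty$. By dominated convergence, the probability measures $\nu_i$ with densities proportional to $e^{-W_{i,m}}$ are as close as we wish to the given ones when $m$ is large. Fix such an $m$. Then fix $\beta$ so small that the bound in Proposition \ref{prop:graft}(2) exceeds $k$ for all $t\in[\frac1k,1-\frac1k]$.

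The pair $\big((\nu_0)_{RK_0},(\nu_1)_{RK_1}\big)$ lies in $\mathcal L\times\mathcal L$ and tends to $(\nu_0,\nu_1)$ as $R\to\infty$. It lies in $\mathcal G_k$ for all large $R$. Otherwise there would be $R_j\to\infty$ and a convergent sequence $t_j\in[\frac1k,1-\frac1k]$ with $\CP(\tilde\rho_j)\le k$, contradicting the proposition. So $\mathcal G_k$ is dense.

For (1), define $\mathcal G_k\subseteq\mathcal S\times\mathcal S$ with $\CLS$ in place of $\CP$. Write the given densities as $e^{-|x|^2/2-W_i}$ with $W_i$ convex, restrict to a ball, and let $\nu_i$ have density proportional to $e^{-|x|^2/2-W_{i,m}}$. These measures and their restrictions to $RK_i$ belong to $\mathcal S$, and we conclude as before from Proposition \ref{prop:graft}(1).

Evenness was used only to keep the approximations within the class, so the proof also works without it.
\end{proof}

\begin{rem}
The loss of the spectral gap is visible on sets of measure $\frac12$ once we take products. Let $(\mu_0,\mu_1)$ be as in Theorem \ref{thm:generic}(2) and $t\in(0,1)$. The measures $\mu_0^{\otimes k},\mu_1^{\otimes k}$ are log-concave with Poincar\'e constants independent of $k$, and their interpolant is $\mu_t^{\otimes k}$. Gozlan, Roberto and Samson (\cite{GRS15}) proved that any non-trivial dimension-free concentration for the powers of a measure implies a Poincar\'e inequality. So for all $r,\varepsilon>0$ there are $k$ and a set of $\mu_t^{\otimes k}$-measure at least $\frac12$ whose Euclidean $r$-neighborhood has measure at most $\frac12+\varepsilon$.
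\end{rem}

\section{Upper and lower bounds for the Poincar\'e constant}\label{sec:poincare}

We begin with Theorem \ref{thm:upper}. The proof of Talagrand's inequality in \cite{GMW26} rests on an inequality of Kolesnikov (\cite{Kolesnikov04}), which compares two optimal maps with a common source when one target is uniformly log-concave. We keep the coupling of \cite{GMW26} and replace that inequality by the following weighted variant.

\begin{lem}\label{lem:twomaps}
Let $\mathrm d\mu=e^{-V}\mathrm dx$ be a log-concave probability measure, and let $\kappa,B,b$ be as in \eqref{eq:Theta}. Let $g$ be a bounded function with $\int g\dd\mu=0$. Then the following holds for all small $\varepsilon>0$. If $X$ has a density, and $Y\sim\mu$ and $Y'\sim(1+\varepsilon g)\mu$ are the images of $X$ under gradients of convex functions, then
\begin{equation}
\E|Y-Y'|^2\le8\,\frac{1+B}\kappa\,\varepsilon^2\int g^2\dd\mu .
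\end{equation}
\end{lem}
\begin{proof}
Put
\begin{equation}
\begin{gathered}
M=\frac{Y+Y'}2,\qquad r=(1+\varepsilon g(Y'))^{-1/2},\\
\Delta=\frac{V(Y)+V(Y')}2-V(M)\ge0 .
\end{gathered}
\end{equation}
Let $f$ be the density of $X$. By (F3), the Jacobian determinants of the two maps at $X$ are $f(X)e^{V(Y)}$ and $f(X)r^2e^{V(Y')}$. The determinant is log-concave on positive definite matrices, so the Jacobian determinant of their average is at least $f(X)\,r\,e^{V(M)+\Delta}$. Let $w\ge0$ be bounded and Borel. The second part of (F3), applied to the averaged map and $G=we^{-V}$, gives
\begin{equation}
\E\big[r\,w(M)e^\Delta\big]\le\int w\dd\mu=\tfrac12\,\E\big[w(Y)+r^2w(Y')\big].
\end{equation}
Subtracting $\frac12\E[r(w(Y)+w(Y'))]$ from both sides,
\begin{equation}\label{eq:weighted}
\begin{split}
&\E\Big[r\Big(w(M)e^\Delta-\frac{w(Y)+w(Y')}2\Big)\Big]\\
&\qquad\le\tfrac12\,\E\big[(1-r)(w(Y)-w(Y'))+(1-r)^2w(Y')\big].
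\end{split}
\end{equation}

We choose $w=q\big(\frac b{1+B}\big)$ with $q(s)=7-2s-s^2$. On $[0,1]$ we have $4\le q\le7$ and $-4\le q'\le-2$. Let $s,s',s_M$ be the values of $\frac b{1+B}$ at $Y,Y',M$, and set $\bar s=\frac{s+s'}2$ and $k=\frac\kappa8|Y-Y'|^2$. The convexity of $V+b-\frac\kappa2|x|^2$ gives $s_M-\bar s\le\frac{\Delta-k}{1+B}$. By the mean value theorem,
\begin{equation}
w(M)e^\Delta\ge q(s_M)+4\Delta\ge q(\bar s)+\frac{2k}{1+B}.
\end{equation}
Also $q(\bar s)=\frac12(w(Y)+w(Y'))+\frac14(s-s')^2$. So \eqref{eq:weighted} implies
\begin{equation}
\E\Big[r\Big(\frac{2k}{1+B}+\frac{(s-s')^2}4\Big)\Big]\le\E\Big[2|1-r||s-s'|+\frac72(1-r)^2\Big].
\end{equation}
Using $2|1-r||s-s'|\le\frac r4(s-s')^2+\frac4r(1-r)^2$, we arrive at
\begin{equation}
\frac\kappa{4(1+B)}\,\E\big[r|Y-Y'|^2\big]\le\E\Big[\Big(\frac4r+\frac72\Big)(1-r)^2\Big].
\end{equation}
Here $r=1+O(\varepsilon)$ and $\E(1-r)^2=\frac{\varepsilon^2}4(1+O(\varepsilon))\int g^2\dd\mu$, with implied constants depending only on $\sup|g|$. This proves the lemma with $\frac{15}2+O(\varepsilon)$ in place of $8$.
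\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix admissible $\kappa_i,B_i$ for $\mu_i$, and put $\theta_i=(1+B_i)/\kappa_i$. Let $T$ be the optimal map from $\mu_0$ to $\mu_1$, and let $g$ be a test function with $\int g\dd\mu_t=0$. Define
\begin{equation}
g_0(x)=g\big((1-t)x+tT(x)\big),\qquad g_1=g_0\circ T^{-1}.
\end{equation}
Then $\int g_i\dd\mu_i=0$ and $\int g_i^2\dd\mu_i=\int g^2\dd\mu_t$ for $i=0,1$. Let $S$ be the optimal map from $\mu_0$ to $(1+\varepsilon g_1)\mu_1$. Following \cite{GMW26}, take $X\sim\mu_0$ and set
\begin{equation}
Y=T(X),\qquad Y'=S(X),\qquad X'=T^{-1}(Y').
\end{equation}
Then $X'\sim(1+\varepsilon g_0)\mu_0$, while $Z=(1-t)X+tY$ and $Z'=(1-t)X'+tY'$ have laws $\mu_t$ and $(1+\varepsilon g)\mu_t$.

The vectors $Y,Y'$ are images of $X$ under gradients of convex functions. The vectors $X=S^{-1}(Y')$ and $X'=T^{-1}(Y')$ are such images of $Y'$. So Lemma \ref{lem:twomaps} applies to both pairs, and for small $\varepsilon$,
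\begin{equation}
\Vert Z-Z'\Vert_{2}\le\sqrt8\,\big((1-t)\sqrt{\theta_0}+t\sqrt{\theta_1}\big)\,\varepsilon\,\Vert g\Vert_{L^2(\mu_t)}.
\end{equation}
By Taylor's formula,
\begin{equation}
\varepsilon\int g^2\dd\mu_t=\E\big[g(Z')-g(Z)\big]\le\Vert\nabla g\Vert_{L^2(\mu_t)}\Vert Z-Z'\Vert_2+O(\varepsilon^2).
\end{equation}
Divide by $\varepsilon$, let $\varepsilon\to0$, and take the infimum over $\theta_0,\theta_1$.
\end{proof}

We turn to lower bounds. Fix $R,\ell>0$, and let $f$ be a positive continuous function on a neighborhood of $[-R,R]\times[-\ell,\ell]$ that is even in each variable and satisfies
\begin{equation}\label{eq:flat}
\max_{|x_2|\le\ell}f(R,x_2)\le2\min_{|x_2|\le\ell}f(R,x_2).
\end{equation}
For small $\delta>0$, let $\tau_\delta$ be the probability measure with density proportional to $f$ on the parallelogram
\begin{equation}
P_\delta=\{x\in\R^2:\ |x_2|\le\ell,\ |x_1+\delta x_2|\le R\}.
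\end{equation}
Let $\bar\tau_\delta$ be its image under $(x_1,x_2)\mapsto(x_1,-x_2)$. These two measures have the same first marginal. Their \emph{Knothe coupling} is the pair $X\sim\tau_\delta$, $Y\sim\bar\tau_\delta$ in which $Y_1=X_1$ and, given $X_1$, the variable $Y_2$ is an increasing function of $X_2$.

\begin{lem}\label{lem:knothe}
For the Knothe coupling, $\PP(X_2\ne Y_2)\to0$ as $\delta\to0$, and for small $\delta$,
\begin{equation}
0<\PP(X_2\ne Y_2)\le48\,\PP(|X_2-Y_2|\ge\ell).
\end{equation}
\end{lem}
\begin{proof}
If $|X_1|\le R-\delta\ell$, the vertical section of $P_\delta$ is $[-\ell,\ell]$ and the conditional law of $X_2$ is even, so $Y_2=X_2$. If $|X_1|\ge R+\delta\ell/2$, the section lies in one of $[-\ell,-\ell/2]$ and $[\ell/2,\ell]$, and its mirror image lies in the other, so $|X_2-Y_2|\ge\ell$.

The set $P_\delta\cap\{|x_1|>R-\delta\ell\}$ consists of two triangles whose area tends to $0$. The part of it where $|x_1|\ge R+\delta\ell/2$ has $\frac1{16}$ of this area. By \eqref{eq:flat} and continuity, $f$ varies by a factor of at most $3$ on the two triangles when $\delta$ is small.
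\end{proof}

The next step is a simple instance of the limit studied in \cite{CGS10}, and we include its proof.

\begin{prop}\label{prop:planes}
Let $n\ge3$, $t\in(0,1)$ and $\varepsilon>0$. The following holds for every sufficiently small $\delta>0$. Let $\mu^\eta$, $0<\eta\le1$, be probability measures on $\R^n$ with densities and uniformly bounded supports, converging weakly as $\eta\to0$ to $\tau_\delta$, viewed as a measure on $\R^2\times\{0\}$. Then there are $\eta$, an orthogonal map $O$, and a test function $F$, such that the interpolant $\mu_t$ between $\mu^\eta$ and $O_\#\mu^\eta$ satisfies
\begin{equation}\label{eq:planes}
0<\mu_t(F\ne0)\le\varepsilon,\qquad
\int|\nabla F|^2\dd\mu_t\le\frac{500}{\ell^2t^2(1-t)^2}\int F^2\dd\mu_t .
\end{equation}
\end{prop}
\begin{proof}
Take $\delta$ so small that Lemma \ref{lem:knothe} applies and the Knothe coupling $(X,Y)$ has $\PP(X_2\ne Y_2)<\varepsilon$. Let $\mathcal I$ be the weak closure of the set of all interpolants $\mu_t$ in the statement, as $\eta$ and $O$ vary. We claim that $\mathcal I$ contains the law of
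\begin{equation}
Z=\big(X_1,\ (1-t)X_2,\ tY_2,\ 0,\dots,0\big).
\end{equation}

For $\theta\in(0,1)$, let $u_\theta=\theta e_2+\sqrt{1-\theta^2}\,e_3$, and choose an orthogonal map $O$ with $Oe_1=e_1$ and $Oe_2=-u_\theta$. Let $\eta\to0$ and use (F1). We obtain a coupling $X^\theta\sim\tau_\delta$, $Y^\theta\sim\bar\tau_\delta$ such that the vectors $X_1^\theta e_1+X_2^\theta e_2$ and $Y_1^\theta e_1+Y_2^\theta u_\theta$ are optimally coupled, and such that $\mathcal I$ contains the law of
\begin{equation}\label{eq:Ztheta}
(1-t)\big(X_1^\theta e_1+X_2^\theta e_2\big)+t\big(Y_1^\theta e_1+Y_2^\theta u_\theta\big).
\end{equation}
The inner product of the two vectors is $X_1^\theta Y_1^\theta+\theta X_2^\theta Y_2^\theta$, and its mean is maximal among all couplings of $\tau_\delta$ and $\bar\tau_\delta$. Comparing with the Knothe coupling,
\begin{equation}
\E(X_1^\theta-Y_1^\theta)^2+\theta\,\E(X_2^\theta-Y_2^\theta)^2\le\theta\,\E(X_2-Y_2)^2 .
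\end{equation}
So in any weak limit point as $\theta\to0$ the first coordinates agree, and the mean square difference of the second coordinates is at most $\E(X_2-Y_2)^2$. Given the first coordinate, the increasing coupling is the unique minimizer of that quantity. Hence $(X^\theta,Y^\theta)\to(X,Y)$ in law, and the claim follows from \eqref{eq:Ztheta}.

Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $[-\frac12,\frac12]$, $\chi=1$ outside $(-1,1)$, and $|\chi'|\le3$. Set
\begin{equation}
L(z)=\frac{z_2}{1-t}-\frac{z_3}t,\qquad F=\chi(L/\ell).
\end{equation}
Then $L(Z)=X_2-Y_2$ and $|\nabla L|\le\frac1{t(1-t)}$. By Lemma \ref{lem:knothe}, $\E F(Z)^2>0$ and
\begin{equation}
\E|\nabla F(Z)|^2\le\frac{9\,\PP(X_2\ne Y_2)}{\ell^2t^2(1-t)^2}\le\frac{432}{\ell^2t^2(1-t)^2}\,\E F(Z)^2 .
\end{equation}
Moreover, $F$ vanishes outside the closed set $\{|L|\ge\ell/2\}$, which contains $Z$ with probability less than $\varepsilon$. Thus \eqref{eq:planes} holds for any interpolant that is close enough to the law of $Z$ in the weak topology.
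\end{proof}

\section{Applications to convex bodies and homogeneous potentials}\label{sec:app}

It remains to choose the data in Proposition \ref{prop:planes}. Suppose that $\nu$ has a positive, continuous, rotation invariant density, and let $f$ be the restriction of this density to $\R^2\times\{0\}$. Then we may take
\begin{equation}\label{eq:thin}
\mu^\eta=\nu_{K},\qquad K=P_\delta\times[-\eta,\eta]^{n-2}.
\end{equation}
In this case $O_\#\mu^\eta=\nu_{OK}$, so the endpoints are restrictions of $\nu$ to congruent origin-symmetric parallelepipeds.

\begin{proof}[Proof of Theorem \ref{thm:small}]
Use \eqref{eq:thin} with $\nu=\gamma$ and $R=\ell=1$. Condition \eqref{eq:flat} holds since $e^{1/2}<2$, and \eqref{eq:planes} is the assertion.
\end{proof}

\begin{rem}\label{rem:super}
Fix $n\ge3$ and $t\in(0,1)$, and let $A=500/(t^2(1-t)^2)$. A super-Poincar\'e inequality in the sense of Wang (\cite{Wang00}) has the form
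\begin{equation}
\int F^2\dd\mu\le s\int|\nabla F|^2\dd\mu+\alpha(s)\Big(\int|F|\dd\mu\Big)^2\qquad\text{for all }s>0 .
\end{equation}
The function in Theorem \ref{thm:small} forces $\alpha\big(\frac1{2A}\big)\ge\frac1{2\varepsilon}$, so no finite function $\alpha$ serves for all these interpolants. Likewise, $\int|\nabla(F^2)|\dd\mu_t\le2\sqrt A\int F^2\dd\mu_t$. By the coarea formula, some set $\{F^2>s\}$ has measure in $(0,\varepsilon]$ and $\mu_t$-perimeter at most $2\sqrt A$ times its measure.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:bodies}]
An isotropic convex body lies in the centered ball of radius $\sqrt{n(n+2)}$ (\cite[Theorem 4.1]{KLS95}). So a convex body with covariance at most $I$ lies in a ball of radius $n+1$, and $\Theta(\mu_i)\le(n+1)^2/2$. Theorem \ref{thm:upper} gives the upper bound.

For the lower bound take $R=n$, $\ell=n/2$ and
\begin{equation}
f(x)=a(x)^{n-2},\qquad a(x)=1-\frac{\Vert x\Vert_\infty}{2n}.
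\end{equation}
Since $f(R,\cdot)$ is constant on $[-\ell,\ell]$, condition \eqref{eq:flat} holds. Let $\mu^\eta$ be the uniform measure on the origin-symmetric convex body
\begin{equation}
\{(x',x'')\in P_\delta\times\R^{n-2}:\ |x''|\le\eta\,a(x')\}.
\end{equation}
Its marginal on $\R^2$ is $\tau_\delta$. For small $\delta$ we have $[-1,1]^2\subseteq P_\delta$. Moreover $f\ge\frac12$ on this square, and $f(x)\le e^{-\Vert x\Vert_\infty/6}$ on $P_\delta$ because $n\ge3$. Hence $\int|x|^2\dd\mu^\eta\le C$ for all $\eta\le1$. Proposition \ref{prop:planes} with $\varepsilon=\frac12$ and Lemma \ref{lem:smallsets} give an interpolant with $\CP(\mu_t)\ge n^2t^2(1-t)^2/4000$. Dilating both bodies by $C^{-1/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:p}]
Let $p\ge2$ and $b(x)=(|x|^2-|x|^p)_+\in[0,1]$. The function $|x|^p+b(x)-|x|^2=(|x|^p-|x|^2)_+$ is convex. Taking $\kappa=2$ and $B=1$ in \eqref{eq:Theta}, we get $\Theta(\nu_K)\le1$ for every convex body $K$, and Theorem \ref{thm:upper} applies.

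Let $1\le p<2$, and fix any $\ell>0$. By concavity,
\begin{equation}
(R^2+\ell^2)^{p/2}-R^p\le\tfrac p2R^{p-2}\ell^2\le\log2
\end{equation}
for large $R$, which is \eqref{eq:flat} for $f=e^{-|x|^p}$. Proposition \ref{prop:planes}, used with \eqref{eq:thin}, and Lemma \ref{lem:smallsets} give $\sup\CP(\mu_t)\ge\ell^2t^2(1-t)^2/1000$. Now let $\ell\to\infty$.
\end{proof}

\begin{rem}
For fixed $n$ and $p<2$ the endpoints in Corollary \ref{cor:p} do have uniformly bounded Poincar\'e constants. Indeed, polar coordinates show that the second moment of $\nu_K$ is at most that of the normalized measure $\nu$, and the second moment of a log-concave measure bounds its Poincar\'e constant up to a universal factor (\cite{KLS95,Bobkov99}). The interpolants instead detect the long conditional distributions of $\nu$ on distant lines. The behavior of measures such as $e^{-|x|}\mathrm dx$ on distant boxes was also used by Letrouit and Manole (\cite{LetrouitManole26}), to show that a stability inequality for Brenier potentials can fail for log-concave measures.
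\end{rem}

Remark \ref{rem:super} leaves room for a linear isoperimetric inequality along the interpolation. We have not been able to prove or disprove it, and it does not follow from Theorem \ref{thm:known} by the usual arguments, since $\mu_t$ need not be log-concave.

\begin{qstn}
Is the Cheeger constant of every displacement interpolant between strongly log-concave measures bounded below by a universal positive constant?
\end{qstn}

\end{document}
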